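# The Exact Fairness Exponent of Gold-Free Label Aggregation under a Hard Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd is often more accurate on tasks from one social group than on tasks from another. We ask how much of this difference can be removed by buying several labels per task. Tasks are binary, and each receives at most $k$ conditionally i.i.d. labels, each correct with probability at least $(1+\gamma)/2$ for a known $\gamma$. The aggregation rule is fixed in advance, without gold tasks. Among rules with error at most any fixed $\epsilon\in(0,1/2)$, we show that the smallest worst-case violation of error rate parity is $e^{-kE(\gamma)+o(k)}$, and we give an integral formula for $E(\gamma)$. A linear program attains this rate. Majority vote has a strictly smaller exponent for every $\gamma\in(0,1)$, and the ratio of the two exponents tends to $\pi^2/4$ as $\gamma\to0$.

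## 1 Introduction

Models trained on crowdsourced data can inherit the biases of the annotators. Goel and Faltings [7] proposed to remove these biases during data collection. They estimate each worker's error rates on each group from gold tasks, and then find a mixture of workers in which the biases cancel. This requires gold tasks from every group, and it requires that a fair mixture exists. If all workers find the same group harder, none does.

Their analysis concerns a single label, and they leave aggregated labels to a footnote. Aggregation avoids both requirements. If the crowd is better than random on every task, majority vote makes the error rates of both groups exponentially small, and hence also their difference. This argument controls unfairness through error, and majority vote has the best worst-case error exponent. One might therefore expect it to have the best fairness exponent too.

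We show that it does not, and we find the optimal exponent. Our setting has binary tasks, a hard cap of $k$ conditionally i.i.d. labels per task, and a known lower bound $\gamma$ on the crowd's advantage over guessing. Our contributions are as follows.

1. We prove that every fixed rule with error bounded away from $1/2$ violates error rate parity by at least $e^{-kE(\gamma)-O(\sqrt k)}$ on some instance of the model of [7].
2. We construct rules with violation $e^{-kE(\gamma)+o(k)}$ on all instances. They use no gold tasks, sensitive attributes or label priors. They also allow difficulty to vary from task to task within a group.
3. We show that $E(\gamma)$ always exceeds the exponent of majority vote. As $\gamma\to0$, the two are asymptotic to $\pi^2\gamma^2/8$ and $\gamma^2/2$. Thus, for a weak crowd and a stringent fairness target, about $4/\pi^2\approx41\%$ of the labels suffice. We also prove that any gain in the fairness exponent lowers the error exponent.
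4. When difficulty may vary within a group, we show that subexponentially many gold tasks do not improve the exponent, even if the sensitive attribute is available.

## 2 Related Work

**Empirical Studies:** Dressel and Farid [3] observe unequal error rates across races in crowd predictions of recidivism. Lazier et al. [11] find that standard aggregation methods pass workers' biases on to the aggregated labels.

**Proposed Solutions:** Besides [7], the closest work is by Singer et al. [16]. They show that the demographic parity gaps of majority vote and Bayesian aggregation approach that of the ground truth exponentially fast. Their rates are the error exponents of Gao, Lu and Zhou [6]. They also give a post-processing method that uses the sensitive attribute and estimates from data. We study error rate parity, optimize over all fixed rules, and obtain a gap that decays faster than any rule's worst-case error can. The idea of equalizing error rates by adding random errors appears in Hardt et al. [8], where the group rates are known.

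A hard budget is essential to our question. With unboundedly many labels, the Bernoulli factory theorem of Keane and O'Brien [10] realizes any continuous response probability with values in $(0,1)$, and so permits exact parity.

**Polynomial Approximation:** Our problem amounts to approximating a multiple of the sign function on $[-1,-\gamma]\cup[\gamma,1]$ by polynomials with Bernstein coefficients in $[-1,1]$. Without the coefficient constraint, Eremenko and Yuditskii [5] give exact asymptotics, with exponent $\operatorname{artanh}\gamma$. Malykhin and Ryutin [12] analyze the ordinary Bernstein polynomial of a step function, which corresponds to majority vote. We know of no earlier determination of the constrained exponent.

The tools in our proofs are classical. Obstacle problems govern weighted polynomials [15], and have been combined with Hörmander's $\bar\partial$ estimate in random matrix theory [1]. We solve our obstacle problem by the hodograph method, familiar from Hele-Shaw flow [14]. Complex analytic bounds for statistical linear programs appear, for example, in [13].

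## 3 Model

A task has a sensitive attribute $Z\in\{0,1\}$ and a true label $Y\in\{-1,1\}$. As in [7], the requester draws workers from a probability vector $S$. This may be any policy that meets her diversity and cost constraints. She buys at most $k$ labels per task.

We assume that, given the task, the labels are i.i.d. in $\{-1,1\}$. This holds if workers are drawn independently and answer each request afresh. The mean $x\in[-1,1]$ of the labels is the *score* of the task.

**Definition 1 ($\gamma$-Competent Instance).** Let $0<\gamma<1$. An instance is a joint distribution of $(Z,Y,x)$ in which all four types $(z,y)$ occur and $xY\ge\gamma$ always. It is *homogeneous* if $x$ is a function of $(Z,Y)$.

The Dawid–Skene model [2] used in [7] is homogeneous. There, $x=2\mathcal A_z[y,1]-1$, where $\mathcal A_z$ is the accuracy matrix of the policy.

**Definition 2 (Aggregation Rule).** A rule is a vector $f\in[-1,1]^{k+1}$. When $j$ of the $k$ labels equal $1$, it outputs $1$ with probability $(1+f_j)/2$, and otherwise outputs $-1$. Its mean output and its error probability at score $x\neq0$ are

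$$G_f(x)=\sum_{j=0}^k f_j\binom kj\Big(\frac{1+x}2\Big)^j\Big(\frac{1-x}2\Big)^{k-j},\qquad e_f(x)=\frac{1-\operatorname{sgn}(x)G_f(x)}2 .$$

Every randomized, adaptive procedure that reads at most $k$ labels has the same error probabilities as some rule. To see this, draw all $k$ labels and condition the output on their sum. Our lower bounds also cover procedures that choose or weight the workers, since all workers may be identical.

**Definition 3 (Error and Fairness Gap).** The *violation* on an instance is the larger of two absolute differences between the groups: that of their false positive rates and that of their false negative rates. We put

$$\operatorname{err}(f)=\max_{\gamma\le|x|\le1}e_f(x),\qquad \operatorname{gap}(f)=\max_{\substack{\gamma\le|x|,|x'|\le1\\ xx'>0}}|e_f(x)-e_f(x')| .$$

A group's error rate is an average of $e_f$. Hence $\operatorname{gap}(f)$ is exactly the largest violation over all instances, and it is attained on a homogeneous one.

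Majority vote is the rule $\mathrm{maj}_j=\operatorname{sgn}(2j-k)$. Its error decreases in $|x|$ and vanishes at $\pm1$. The standard binomial tail estimate gives

$$\operatorname{gap}(\mathrm{maj})=\operatorname{err}(\mathrm{maj})=e^{-kD(\gamma)+O(\ln k)},\qquad D(\gamma)=-\tfrac12\ln(1-\gamma^2). \tag{1}$$

The *odd part* of $f$ is the rule $f^o_j=(f_j-f_{k-j})/2$. The polynomial $G_{f^o}$ is odd, and

$$G_{f^o}(x)=1-e_f(x)-e_f(-x)\qquad(0<x\le1). \tag{2}$$

## 4 Finding the Optimal Aggregation Rule

For an error tolerance $\epsilon\in(0,1/2)$, the requester wants to attain

$$\alpha_k(\gamma,\epsilon)=\min\{\operatorname{gap}(f):\operatorname{err}(f)\le\epsilon\}.$$

Let $x_0,\dots,x_k$ be the zeros of the Chebyshev polynomial of degree $k+1$, rescaled to $[\gamma,1]$. She solves the linear program

$$\begin{aligned}\min_{f,\alpha}\quad&\alpha\\ \text{subject to}\quad&-1\le f_j\le1,\quad f_j=-f_{k-j}&&(0\le j\le k),\\ &-\alpha\le G_f(x_i)-(1-\epsilon)\le\alpha&&(0\le i\le k).\end{aligned} \tag{3}$$

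The program depends only on $k$, $\gamma$ and $\epsilon$. The Lagrange basis polynomials of these nodes are bounded by $2$ on $[\gamma,1]$, by discrete orthogonality of the Chebyshev polynomials. Every feasible point therefore satisfies

$$|e_f(x)-\epsilon/2|\le(k+1)\alpha\qquad(\gamma\le|x|\le1). \tag{4}$$

### 4.1 The Fairness Exponent

For $0<a<\min\{1,b\}$ and $\xi\ge0$, let

$$\psi(\xi)=\frac2\pi\int_0^a\sqrt{\frac{(a^2+\xi^2)(b^2+\xi^2)}{(a^2-r^2)(b^2-r^2)}}\;\frac{r\operatorname{artanh}r}{r^2+\xi^2}\,dr .$$

Choose $a,b$ so that

$$\psi(0)=\pi/2,\qquad\psi(\infty)=\arccos\gamma. \tag{5}$$

Appendix A.1 shows that this is possible. Define

$$E(\gamma)=\int_0^\infty\big(\psi(\xi)-\psi(\infty)\big)\,d\xi. \tag{6}$$

We prove Theorems 1 and 2 for every solution of (5), so the value (6) does not depend on the solution chosen.

## 5 Theoretical Analysis

We answer three questions.

1. How small can the gap be?
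2. How does the optimum compare with majority vote?
3. Would gold tasks help?

The margin $\gamma\in(0,1)$ is fixed unless we say otherwise. The longer proofs are in the appendices.

**Theorem 1.** For each $\epsilon\in(0,1/2)$ there is $K=K(\gamma,\epsilon)$ such that, for all $k\ge1$, every rule with $e_f(1)+e_f(-1)\le2\epsilon$ satisfies

$$\operatorname{gap}(f)\ge e^{-kE(\gamma)-K\sqrt k}.$$

The accuracy hypothesis is weak. It concerns only tasks on which the crowd is never wrong.

**Theorem 2.** For each $E'<E(\gamma)$ there is $c>0$ such that, for all large $k$, some rule satisfies

$$\operatorname{gap}(f)\le e^{-kE'},\qquad\operatorname{err}(f)\le e^{-ck},\qquad\max_j|f_j-\mathrm{maj}_j|\le e^{-ck}.$$

This rule takes the majority and overturns it with an exponentially small probability that depends on the tally.

**Corollary 1.** For every $\epsilon\in(0,1/2)$,

$$\lim_{k\to\infty}-\frac1k\ln\alpha_k(\gamma,\epsilon)=E(\gamma),$$

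and the solutions of (3) attain this rate.

*Proof.* Take the odd part of the rule in Theorem 2, and scale it down so that its mean output at $x=1$ is $1-\epsilon$. By (2), it is feasible for (3) with $\alpha=2e^{-kE'}$. By (4), for large $k$ the optimal solution has error at most $\epsilon$ and gap at most $4(k+1)e^{-kE'}$. Let $E'\uparrow E(\gamma)$. Theorem 1 gives the converse. ∎

Thus, for fixed $\gamma$ and $\epsilon$, a fairness target $\alpha\to0$ needs $(1+o(1))\ln(1/\alpha)/E(\gamma)$ labels per task.

**Theorem 3.** We have $E(\gamma)>D(\gamma)$ for all $\gamma\in(0,1)$. As $\gamma\to0$,

$$E(\gamma)=\frac{\pi^2}8\gamma^2+O(\gamma^3),\qquad\text{and so}\qquad\frac{E(\gamma)}{D(\gamma)}\to\frac{\pi^2}4 .$$

The rules of Theorem 2 have exponentially small error. The next result shows that they cannot beat the fairness exponent of majority vote while keeping its error exponent.

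**Theorem 4.** For each $\eta>0$ there is $c>0$ such that, for large $k$, every rule with $\operatorname{gap}(f)\le e^{-k(D(\gamma)+\eta)}$ has $\operatorname{err}(f)\ge e^{-k(D(\gamma)-c)}$.

Finally, consider a learner that receives $N_g\ge1$ independent gold tasks of each type, together with their exact scores. It may randomize, and it outputs a separate rule for each group.

**Theorem 5.** Let $\epsilon\in(0,1/2)$. Suppose that, when all crowd labels are correct, the learner's expected error on each type is at most $\epsilon$. Then the supremum of its expected violation over all $\gamma$-competent instances is at least

$$\frac{e^{-kE(\gamma)-K\sqrt k}}{12N_g},$$

where $K$ is the constant of Theorem 1.

So $e^{o(k)}$ gold tasks leave the exponent unchanged. This theorem uses non-homogeneous instances, and it makes no claim about learners that may assume homogeneity.

## 6 A Worked Example

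The effect is visible with three labels. Let $\gamma=1/2$. Take the majority, but overturn a *unanimous* vote with probability $5/19$. Then $G_f(x)=(21x-12x^3)/19$. On $[1/2,1]$, this has minimum $9/19$ at both endpoints and maximum $\frac{14}{19}\sqrt{7/12}$.

We compare with two baselines. The second flips the majority with a constant probability, chosen to give the same worst-case error as our rule.

| Rule | err | gap |
|---|---|---|
| Majority vote | 0.156 | 0.156 |
| Majority vote with constant flipping | 0.263 | 0.108 |
| Overturning unanimous votes | 0.263 | 0.045 |

Unanimity suggests an easy task, so the added errors fall mostly on the group that the crowd serves better.

## 7 Conclusions and Future Work

We determined the exponential rate at which a hard label budget can buy error rate parity from a $\gamma$-competent crowd without gold tasks. This rate strictly exceeds the best worst-case error exponent. Our theorems concern exponents, and we have not evaluated the rules on real data.

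The full trade-off between the error exponent and the fairness exponent remains open. So do the multi-class case and the value of gold tasks on homogeneous instances.

## References

[1] Y. Ameur, H. Hedenmalm, N. Makarov. Berezin transform in polynomial Bergman spaces. *Comm. Pure Appl. Math.*, 2010.

[2] A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[3] J. Dressel, H. Farid. The accuracy, fairness, and limits of predicting recidivism. *Science Advances*, 2018.

[4] L. C. Evans. *Partial Differential Equations*, 2nd ed. AMS, 2010.

[5] A. Eremenko, P. Yuditskii. Uniform approximation of sgn x by polynomials and entire functions. arXiv:math/0604324.

[6] C. Gao, Y. Lu, D. Zhou. Exact exponent in optimal rates for crowdsourcing. *ICML*, 2016.

[7] N. Goel, B. Faltings. Crowdsourcing with fairness, diversity and budget constraints. *AIES*, 2019. arXiv:1810.13314.

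[8] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NIPS*, 2016.

[9] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[10] M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Trans. Modeling and Computer Simulation*, 1994.

[11] S. Lazier, S. Thirumuruganathan, H. Anahideh. Fairness and bias in truth discovery algorithms: an experimental analysis. arXiv:2304.12573.

[12] Y. Malykhin, K. Ryutin. Polynomial approximation on disjoint segments and amplification of approximation. arXiv:2306.11613.

[13] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[14] P. G. Saffman, G. I. Taylor. The penetration of a fluid into a porous medium or Hele-Shaw cell containing a more viscous liquid. *Proc. Roy. Soc. A*, 1958.

[15] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

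[16] G. Singer, S. Gruffaz, O. Vo Van, N. Vayatis, A. Kalogeratos. Optimal fair aggregation of crowdsourced noisy labels using demographic parity constraints. *ICML*, 2026. arXiv:2601.23221.

## Appendix A: The Extremal Function

We allow complex scores. Write

$$x=\cos\zeta,\qquad\zeta=s+it,\qquad\theta=\arccos\gamma,\qquad I=[-\theta,\theta],\qquad V(t)=\ln\cosh t .$$

The cosine maps $I$ onto $[\gamma,1]$. Since $|1\pm\cos\zeta|=\cosh t\pm\cos s$, every rule satisfies

$$|G_f(\cos\zeta)|\le e^{kV(t)}. \tag{7}$$

Both main bounds rest on the following function. We abbreviate $E=E(\gamma)$ and $T=\operatorname{artanh}a$.

**Lemma 1.** There is a continuous even function $\sigma$ on $[-T,T]$, analytic on $(-T,T)$, that decreases strictly from $\pi/2$ to $0$ on $[0,T]$ and has the following property. Put $\Omega=\{|t|<T,\ |s|<\sigma(t)\}$. Then there is a continuous subharmonic function $u$ on $\mathbb C$, even in $s$ and in $t$, such that

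- $u\le V$ everywhere, and $u=V$ outside $\Omega$;
- $u$ is harmonic in $\Omega\setminus I$;
- $u=-E$ on $I$.

Moreover,

$$aT-V(T)\le E\le bT-V(T). \tag{8}$$

We first solve (5), and then prove the lemma in A.2 and A.3.

### A.1 The parameters

Put $\kappa=a/b$ and $L(\phi)=\operatorname{artanh}(a\sin\phi)/\sin\phi$. By convexity, $a\le L\le T$. Substituting $r=a\sin\phi$ gives

$$\Lambda:=\psi(0)=\frac2\pi\int_0^{\pi/2}\frac{L(\phi)\,d\phi}{\sqrt{1-\kappa^2\sin^2\phi}},\qquad\Theta:=\psi(\infty)=\frac2\pi\int_0^{\pi/2}\frac{\kappa\sin^2\phi\,L(\phi)\,d\phi}{\sqrt{1-\kappa^2\sin^2\phi}} .$$

We have $\cos\phi\le\sqrt{1-\kappa^2\sin^2\phi}$ and

$$(1-\kappa\sin^2\phi)^2-\cos^2\phi\,(1-\kappa^2\sin^2\phi)=(1-\kappa)^2\sin^2\phi\ge0 .$$

It follows that

$$\Lambda\le\frac T{\sqrt{1-\kappa^2}},\qquad0\le\kappa\Lambda-\Theta\le\frac{2T}\pi,\qquad\Lambda-\Theta\ge\frac{2a}\pi. \tag{9}$$

Fix $a\in(0,1)$. At $\kappa=0$ we have $\Lambda=\arcsin a$, as differentiation in $a$ shows. As $\kappa$ increases to $1$, $\Lambda$ increases strictly to infinity. So $\Lambda=\pi/2$ defines a continuous function $\kappa(a)\in(0,1)$.

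As $a\to0$, (9) gives $\kappa\to1$ and then $\Theta\to\pi/2$. As $a\to1$, the bound $\Lambda\ge\arcsin a+a\kappa^2/4$ gives $\kappa\to0$, and then $\Theta\to0$. The intermediate value theorem yields a solution of (5).

### A.2 A conformal map

We construct the inverse of the gradient of $u$. Let $A=a^2$, $B=b^2$ and $\tau(\rho)=\operatorname{artanh}\sqrt\rho$. For $0<\rho<A$ and $W$ in the upper half-plane $\mathbb H$, put

$$\zeta_\rho(W)=\frac2\pi\operatorname{arsinh}\sqrt{\frac{(A-\rho)(W-B)}{(B-A)(W-\rho)}},\qquad\Phi(W)=\int_0^A\zeta_\rho(W)\,\tau'(\rho)\,d\rho .$$

The fraction is an automorphism of $\mathbb H$. So $\zeta_\rho$ maps $\mathbb H$ conformally onto the half-strip $\{s>0,\ 0<t<1\}$, sending $B,\rho,A$ to $0,\infty,i$.

The function $\Phi$ is holomorphic in $\mathbb H$ and continuous on $\overline{\mathbb H}\cup\{\infty\}$. Indeed, for bounded $W$ we have $\zeta_\rho(W)=O(1+|\ln|W-\rho||)$, and $\tau'\in L^{3/2}(0,A)$, so the integrands are uniformly integrable. For large $W$, the $\zeta_\rho$ are uniformly bounded.

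Let $\Delta(W)=\sqrt{(A-W)(B-W)}$, with the branch that is positive for $W<A$. For $W<0$, direct differentiation gives

$$\partial_\rho\zeta_\rho(W)=-\frac{\Delta(W)}{\pi\Delta(\rho)(\rho-W)},\qquad\partial_W\zeta_\rho(W)=\frac{\Delta(\rho)}{\pi\Delta(W)(\rho-W)} .$$

Integrate by parts using the first identity, and substitute $\rho=r^2$. The boundary terms vanish, and we obtain

$$\Phi(-\xi^2)=\psi(\xi). \tag{10}$$

The second identity, continued analytically to $\mathbb H$, gives

$$\Phi'(W)=\frac1{\pi\Delta(W)}\int_0^A\frac{\ell(\rho)}{\rho-W}\,\frac{d\rho}{\sqrt{\rho(A-\rho)}},\qquad\ell(\rho)=\frac{(A-\rho)\sqrt{B-\rho}}{2(1-\rho)}. \tag{11}$$

For $W\in\mathbb H$ we have the standard integral

$$\frac1\pi\int_0^A\frac{d\rho}{(\rho-W)\sqrt{\rho(A-\rho)}}=\frac i{\sqrt W\sqrt{A-W}} .$$

Subtracting $\ell(W)$ from the numerator in (11) therefore shows that $\Phi=i\tau+J$, where $J(0)=\pi/2$ and

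$$J'(W)=\frac1{\pi\Delta(W)}\int_0^A\frac{\ell(\rho)-\ell(W)}{\rho-W}\,\frac{d\rho}{\sqrt{\rho(A-\rho)}} .$$

This expression is holomorphic near $(-\infty,A)$. It is negative on $[0,A)$, because $A<1$ makes $\ell$ strictly decreasing on $[0,A]$.

Put $\sigma(t)=\operatorname{Re}\Phi(\tanh^2t)$. For $|t|<T$ this equals $J(\tanh^2t)$. Since $\Phi(A)=iT$, the function $\sigma$ has the stated regularity and monotonicity.

The boundary values of the maps $\zeta_\rho$, together with (5) and (10), show that $\Phi$ traverses each of the following pieces injectively.

| Range of $W$ | Image under $\Phi$ |
|---|---|
| $[B,+\infty]$ | the segment from $0$ to $\theta$ |
| $[-\infty,0]$ | the segment from $\theta$ to $\pi/2$ |
| $[0,A]$ | the arc $\sigma(t)+it$, with $W=\tanh^2t$ |
| $[A,B]$ | the segment from $iT$ to $0$ |

These pieces form the Jordan curve bounding $\Omega_+=\Omega\cap\{s>0,\ t>0\}$. By the argument principle (the Darboux–Picard theorem), $\Phi$ maps $\mathbb H$ conformally onto $\Omega_+$ and is a homeomorphism of the closures.

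### A.3 The function $u$

Let $F=\sqrt{\Phi^{-1}}$, which maps $\Omega_+$ onto the open first quadrant. It is continuous on $\overline{\Omega_+}\setminus\{\theta\}$. By (11), $\Phi(W)-\theta=O(1/|W|)$ at infinity, so $F(\zeta)=O(|\zeta-\theta|^{-1/2})$. Hence

$$u(\zeta)=\operatorname{Im}\int_{\pi/2}^\zeta F$$

is harmonic in $\Omega_+$ and continuous on its closure. Its derivatives $u_s=\operatorname{Im}F$ and $u_t=\operatorname{Re}F$ are positive in $\Omega_+$. The table gives its boundary behaviour.

- On the arc, $F=\tanh t$. So $u=V$ and $\nabla u=\nabla V$ there.
- On $(\theta,\pi/2]$, $F(s)=i\psi^{-1}(s)$. So $u_t=0$, and $u(\theta)=-\int_\theta^{\pi/2}\psi^{-1}(s)\,ds=-E$ by (6).
- On $[0,\theta)$, $F$ is real. So $u=-E$.
- On $[0,iT]$, $F\in[a,b]$. So $u_s=0$, and integrating $u_t$ along this segment gives (8).

Extend $u$ to $\Omega$ by even reflection in both axes, and set $u=V$ outside $\Omega$. The reflection principle makes $u$ harmonic in $\Omega\setminus I$. Monotonicity in $|s|$ and $|t|$ gives $-E\le u\le V$.

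It remains to check subharmonicity. Across the analytic arcs of $\partial\Omega$, the function $u$ is $C^1$, with Laplacian $0$ on one side and $V''>0$ on the other. By Green's formula its distributional Laplacian is nonnegative there. At points of $I$, $u$ attains its global minimum, so the sub-mean inequality holds. The two points $\pm iT$ are removable because $u$ is continuous. This proves Lemma 1. ∎

## Appendix B: Proof of Theorem 1

We use Hopf's lemma [4, §6.4]: a positive harmonic function that vanishes continuously at a smooth boundary point grows at least linearly along the inner normal.

Let $\omega$ be harmonic in $\Omega\setminus I$, with boundary values $1$ on $I$ and $0$ on $\partial\Omega$. Both boundary components are nondegenerate continua, so $\omega$ is continuous on $\overline\Omega$. It is positive in $\Omega$. The boundary is analytic at $\pi/2$, with a horizontal normal. So there is $c_1>0$, depending only on $\gamma$, such that

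$$\omega(\pi/2-\delta)\ge c_1\delta\qquad(0<\delta\le\pi/2). \tag{12}$$

Suppose that $\operatorname{gap}(f)\le e^{-kE-m}$ with $m>0$. Put

$$G=G_{f^o},\qquad\lambda=1-2\epsilon,\qquad g(\zeta)=\tfrac12\big(G(\cos\zeta)-G(1)\big).$$

By (2), $G(1)\ge\lambda$, and $|g|\le\operatorname{gap}(f)$ on $I$. By (7), $|g|\le e^{kV}$ everywhere. The function $\ln|g|-ku+m\omega$ is therefore subharmonic in $\Omega\setminus I$ and nonpositive on its boundary. The maximum principle gives

$$\ln|g|\le ku-m\omega\qquad\text{on }\overline\Omega. \tag{13}$$

Next, the Fisher information of $k$ labels about $x\in(-1,1)$ is $k/(1-x^2)$. Since $|f^o_j|\le1$, Cauchy–Schwarz gives $|G'(x)|\le\sqrt{k/(1-x^2)}$. As $G(0)=0$, it follows that $|G(\sin\delta)|\le\delta\sqrt k$.

Take $\delta=\lambda/(2\sqrt k)$. Then $|g(\pi/2-\delta)|\ge\lambda/4$. On the real axis $u\le0$, so (12) and (13) give $\ln(\lambda/4)\le-mc_1\delta$. Thus

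$$m\le\frac{2\ln(4/\lambda)}{c_1\lambda}\sqrt k,$$

which proves the theorem. ∎

## Appendix C: Proof of Theorem 2

We modify the majority polynomial smoothly so that it is exactly constant near each of the two score intervals. We then correct the result to a polynomial, using the following theorem.

**Hörmander's theorem** ([9, Theorem 4.4.2], in one variable). Let $\varphi$ be subharmonic on $\mathbb C$, and suppose $\int|g|^2e^{-\varphi}\,dA<\infty$. Then $\bar\partial v=g$ has a locally square integrable solution with

$$\int|v|^2e^{-\varphi}\,\frac{dA(x)}{(1+|x|^2)^2}\le\int|g|^2e^{-\varphi}\,dA .$$

Here $dA$ is area measure. Below, $K$ denotes constants that do not depend on $k$.

**Step 1: The weight.** For $x\in\mathbb C$, let $p=(1+x)/2$ and $q=(1-x)/2$, and define

$$Q(x)=\ln(|p|+|q|),\qquad\mu(x)=\frac{|p|-|q|}{|p|+|q|} .$$

The function $Q$ is subharmonic, and $\mu$ has the sign of $\operatorname{Re}x$. At $x=\cos\zeta$ we have $Q=V(t)$ and $\mu=\cos s/\cosh t$.

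Put $\eta=(E-E')/2$. Choose $\delta>0$ so small that $\sin\delta<\gamma$ and that

$$u_\delta(\zeta)=\max\{u(\zeta+\delta),u(\zeta-\delta)\}$$

is less than $-E+\eta$ on $I$. The function $u_\delta$ is even, subharmonic and at most $V$. It equals $V$ when $|t|\ge T$ or $|s|\ge\pi/2-\delta$.

Define $U(\pm\cos\zeta)=u_\delta(\zeta)$ for $|s|\le\pi/2$, and put $d=\sin\delta/\cosh T$. Then $U$ is well defined and continuous on $\mathbb C$, and

$$U\le Q\ \text{ everywhere},\qquad U=Q\ \text{ where }|\mu|\le d. \tag{14}$$

The function $U$ is subharmonic. Near the imaginary axis it equals $Q$. Elsewhere, apart from the removable points $\pm1$, it is locally the composition of $u_\delta$ with a holomorphic map.

On $[-1,1]$ we have $\mu(x)=x$, and $d<\gamma$. So there is a bounded open neighbourhood $\mathcal N$ of $[-1,-\gamma]\cup[\gamma,1]$ on which $|\mu|>d$ and $U<-E+\eta$.

**Step 2: The smooth modification.** Let $M=G_{\mathrm{maj}}$. If $\mu(x)>0$, then Hoeffding's inequality for a binomial variable with parameter $(1+\mu)/2$ gives

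$$|M(x)-1|\le2\sum_{j\le k/2}\binom kj|p|^j|q|^{k-j}\le2e^{kQ(x)-k\mu(x)^2/2}.$$

The same bound holds for $|M+1|$ where $\mu<0$.

The set $\{|\mu|\ge d\}$ is compact. Fix a smooth function $\chi:\mathbb C\to[0,1]$ that equals $1$ on this set and has compact support in $\{|\mu|>d/2\}$. Put

$$R=\chi\cdot(M-\operatorname{sgn}\mu),\qquad c_0=d^2/8 .$$

Then $R$ is smooth and $|R|\le2e^{kQ-c_0k}$. The derivative $\bar\partial R=(M-\operatorname{sgn}\mu)\,\bar\partial\chi$ is supported in a fixed compact subset of $\{d/2\le|\mu|\le d\}$. By (14),

$$|\bar\partial R|\le Ke^{kU-c_0k}.$$

**Step 3: The correction.** Write

$$\|v\|_U^2=\int|v|^2e^{-2kU}\,\frac{dA(x)}{(1+|x|^2)^2},$$

and define $\|v\|_Q$ likewise. Hörmander's theorem with $\varphi=2kU$ gives $v$ with $\bar\partial v=\bar\partial R$ and $\|v\|_U\le Ke^{-c_0k}$. By Weyl's lemma, $H=v-R$ is entire. Since $U\le Q$,

$$\|H\|_Q\le\|v\|_U+\|R\|_Q\le Ke^{-c_0k}. \tag{15}$$

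We have $e^Q\le1+|x|$. By Parseval's identity on circles, a nonzero Taylor coefficient of $H$ of order $m$ thus requires $\int_1^\infty r^{2m-2k-3}\,dr<\infty$. This means $m\le k$. Hence

$$H(x)=\sum_{j=0}^kh_j\binom kjp^jq^{k-j}$$

for some $h_j\in\mathbb C$.

**Step 4: The coefficients are small.** The substitution $w=p/q$ preserves the measure $dA/(1+|x|^2)^2$, and

$$|H|e^{-kQ}=(1+|w|)^{-k}\,\Big|\sum_jh_j\binom kjw^j\Big| .$$

Apply Parseval's identity on the circles $|w|=\rho/(1-\rho)$, $0<\rho<1$. With $P_j(\rho)=\binom kj\rho^j(1-\rho)^{k-j}$, this gives

$$\|H\|_Q^2=2\pi\sum_j|h_j|^2\int_0^1\frac{P_j(\rho)^2\,\rho(1-\rho)}{(\rho^2+(1-\rho)^2)^2}\,d\rho .$$

The denominator is at most $1$, and

$$\int_0^1P_j(\rho)\,\rho(1-\rho)\,d\rho=\frac{(j+1)(k-j+1)}{(k+1)(k+2)(k+3)}\ge\frac1{(k+3)^2}.$$

By Cauchy–Schwarz, each integral in the sum is at least $(k+3)^{-4}$. So (15) yields

$$h:=\max_j|h_j|\le K(k+3)^2e^{-c_0k}.$$

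**Step 5: The rule.** On $\mathcal N$ we have $\chi=1$, so $v=M+H-\operatorname{sgn}\mu$ is holomorphic there. Apply the mean value inequality to $|v|^2$ on discs of fixed radius inside $\mathcal N$. Since $U<-E+\eta$ on $\mathcal N$, for real $x$ with $\gamma\le|x|\le1$ we get

$$|M(x)+H(x)-\operatorname{sgn}x|\le Ke^{-k(E-\eta)}\|v\|_U\le Ke^{-k(E-\eta)}. \tag{16}$$

Define

$$f_j=\frac{\mathrm{maj}_j+\operatorname{Re}h_j}{1+h}\in[-1,1].$$

On the real line, $G_f=(M+\operatorname{Re}H)/(1+h)$. By (16), $\operatorname{gap}(f)\le Ke^{-k(E-\eta)}\le e^{-kE'}$ for large $k$. Also $|f_j-\mathrm{maj}_j|\le2h$, and hence $\operatorname{err}(f)\le\operatorname{err}(\mathrm{maj})+h$. Any positive $c<\min\{c_0,D(\gamma)\}$ completes the proof. ∎

## Appendix D: Proofs of Theorems 3–5

**Proof of Theorem 3.** Suppose that $E\le D(\gamma)$, and put $v=u-\ln|\sin\zeta|$. This function is harmonic in $\Omega\setminus I$.

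Since $|\sin\zeta|^2=\cosh^2t-\cos^2s$, we have $v\ge0$ on $\partial\Omega$, with equality only at $\pm\pi/2$. On $I$ we have $v\ge-E-\ln\sin\theta=D(\gamma)-E\ge0$. So $v>0$ in $\Omega\setminus I$, and Hopf's lemma gives $v(\pi/2-\delta)\ge c\delta$ for some $c>0$ and all small $\delta$. But $u\le0$ on the real axis, so $v(\pi/2-\delta)\le-\ln\cos\delta=O(\delta^2)$. This contradiction proves $E>D(\gamma)$.

For the asymptotics, (5) gives $\Lambda=\pi/2$ and $\Lambda-\Theta=\arcsin\gamma$. By (9),

$$\frac{2a}\pi\le\arcsin\gamma\le\frac{2T}\pi+\frac\pi2(1-\kappa),\qquad1-\kappa\le1-\kappa^2\le\Big(\frac{2T}\pi\Big)^2 .$$

As $\gamma\to0$, we get $a\to0$, and so $T=a+O(a^3)$ and $b=a+O(a^3)$. It follows that $a=\pi\gamma/2+O(\gamma^2)$. Since $V(T)=-\frac12\ln(1-a^2)$, the bounds (8) give

$$E=\frac{a^2}2+O(a^4)=\frac{\pi^2}8\gamma^2+O(\gamma^3).\qquad∎$$

**Proof of Theorem 4.** Let $P=(1-G_{f^o})/2$. By (2), $P(x)=(e_f(x)+e_f(-x))/2$ for $x>0$. So $|P-P(\gamma)|\le\operatorname{gap}(f)$ on $[\gamma,1]$.

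For $0<\gamma'<\gamma$, Chebyshev's bound on the growth of a polynomial outside an interval gives

$$|P(\gamma')-P(\gamma)|\le\operatorname{gap}(f)\exp\Big(k\operatorname{arcosh}\Big(1+\frac{2(\gamma-\gamma')}{1-\gamma}\Big)\Big).$$

Fix $\gamma'$ so close to $\gamma$ that the arcosh is at most $\eta$. The right side is then at most $e^{-kD(\gamma)}$.

By the Neyman–Pearson lemma, majority vote minimizes the average of the errors at $\pm\gamma'$. So (1) gives

$$\operatorname{err}(f)\ge P(\gamma)\ge e^{-kD(\gamma')-O(\ln k)}-e^{-kD(\gamma)}.$$

Take $c=(D(\gamma)-D(\gamma'))/2$. ∎

**Proof of Theorem 5.** Let $\Gamma$ be the supremum in the theorem. Call a gold sample *perfect* if all its scores are $\pm1$. Let $f^z$ be the expected rule for group $z$ given a perfect sample, and write $e^z=e_{f^z}$. The error $e_f$ is affine in $f$. So the instance in which all labels are correct gives

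$$e^1(y)\le\epsilon,\qquad|e^1(y)-e^0(y)|\le\Gamma\qquad(y=\pm1).$$

Fix $x$ with $\gamma\le|x|\le1$, and let $y=\operatorname{sgn}x$. Modify that instance by giving score $x$ to a fraction $\nu=1/(2N_g)$ of the tasks of type $(1,y)$. The gold sample is still perfect with probability at least $(1-\nu)^{N_g}\ge1/2$. Conditioning on this event and applying Jensen's inequality gives

$$\big|e^1(y)+\nu\big(e^1(x)-e^1(y)\big)-e^0(y)\big|\le2\Gamma .$$

Thus $|e^1(x)-e^1(y)|\le6N_g\Gamma$ for every such $x$, and so $\operatorname{gap}(f^1)\le12N_g\Gamma$. Applying Theorem 1 to $f^1$ finishes the proof. ∎
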